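# Can a Model-Free Rule Dominate LDA?: A Chernoff–Savage Theorem for Linear Classification with Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under normality, the support vector machine, boosting and logistic regression all reduce the error rate less efficiently than linear discriminant analysis (LDA). We show that an algorithmic method need not incur this loss. Replacing the standard deviation in Fisher's criterion by a normal scores dispersion gives a linear program with no tuning parameter. We compare it with LDA, giving each direction its best cut-off, when the classes differ along one unknown linear coordinate and the other coordinates are independent noise. In fixed dimension, with finite Fisher information and a regular optimal cut-off, its asymptotic relative efficiency to LDA is at least one. Equality holds only when the informative coordinate is normal with a common variance. When the noise is Gaussian and $p/n\to\gamma\in(0,1)$, its error rate is asymptotically no larger than that of LDA for all class distributions with finite variance, and its direction is strictly more accurate outside the normal case. For every $\gamma>0$ and well-conditioned covariance, a tuned ridge version dominates ridge LDA in the same sense. Under mislabeling the gain can be arbitrarily large.

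**Key words:** Classification; Efficiency; Error Rate; High Dimension; LDA; Mislabeling; Normal Scores

## 1 Introduction

Linear classification rules are obtained in two broad ways. One may fit a probability model and read off its Bayes rule, as in LDA and logistic regression. Or one may optimize a convex measure of separation, as in the support vector machine (SVM) and boosting. It is natural to ask how much accuracy is given up by taking the second route.

Efron (1975) measured such losses by the asymptotic relative efficiency (ARE) in excess error rate, and compared logistic regression with LDA for normal classes. Lee and Wang (2015) carried the comparison over to algorithmic methods. They found typical efficiency losses of 33 to 60% for the SVM and 50 to 80% for boosting. Their experiments with mislabeled data pointed to a trade-off between efficiency and robustness, and they proposed growing dimension with regularization as a problem for further study. When the dimension $p$ is proportional to the sample size $n$, Dobriban and Wager (2018) obtained the limiting error of ridge LDA. Mai and Liao (2019) showed that for normal classes the squared error loss, which reproduces LDA, is the best smooth convex loss, with or without a ridge penalty. For other losses, performance also depends on the shape of the informative coordinates (Mai and Liao 2025).

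These results suggest that any protection against non-normality has to be paid for at the normal model. In the location problem the corresponding belief was refuted by Chernoff and Savage (1958): the normal scores test is never asymptotically less efficient than the $t$ test. We ask whether classification has such a procedure.

We answer the question for populations in which the classes differ along a single unknown coordinate and the remaining coordinates are independent noise. This includes normal classes, normal classes with label noise, and single-index binary regression with normal predictors. The procedure is a linear program that weights observations by their ranks. There are three main results, each comparing directions at their best cut-offs.

1. In fixed dimension and under standard smoothness conditions, its ARE to LDA is at least one, with equality only in the normal case (Theorem 2).
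2. With Gaussian noise and $p/n\to\gamma\in(0,1)$, the dominance holds for the limiting error rate itself. The informative coordinate needs only a finite variance (Theorem 3).
3. With Gaussian noise, a well-conditioned covariance and any $\gamma>0$, every ridge LDA rule with a fixed penalty is dominated by a penalized version of the procedure (Theorem 4).

The ingredients have a long history. The dispersion is that of Jaeckel (1972), and the fixed-dimension inequality rests on the argument of Gastwirth and Wolff (1968). Robust versions of Fisher's criterion were studied by Randles et al. (1978) and Pires and Branco (2010), and classifiers based on coherent risk measures by Gotoh et al. (2014). Hallin and Paindaveine (2002) and Paindaveine (2006) proved Chernoff–Savage results for elliptical location and shape in fixed dimension. We know of no earlier convex classifier shown to dominate LDA over a nonparametric family.

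The high-dimensional results do not follow from the classical inequality, since classical efficiency rankings can reverse when $p$ is proportional to $n$ (El Karoui et al. 2013). Our proofs combine a Gaussian comparison theorem with an inequality for projections onto the variables that are smaller than a normal in convex order (Lemma 1).

Section 2 sets up the comparison. Section 3 derives the limiting distribution of the coefficients, and Section 4 compares efficiencies in fixed dimension. Section 5 treats growing dimension and Section 6 treats mislabeling. Section 7 concludes, and the longer proofs are in the Appendix.

## 2 Background and Framework for Comparison

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\{-1,1\}$, where $p\ge2$ and $\pi_\pm=P(Y=\pm1)>0$. The class sizes are $n_\pm$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we use $\langle u,v\rangle=u'v/n$ and $\|u\|^2=\langle u,u\rangle$.

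### 2.1 Independent Noise Setting

Throughout, for an unknown vector $\mathbf x_0$ and an unknown nonsingular matrix $T$,

$$
\mathbf X=\mathbf x_0+T\begin{pmatrix}Z\\ \mathbf W\end{pmatrix},\qquad \mathbf W\text{ independent of }(Z,Y),\quad E\mathbf W=0,\quad \operatorname{Cov}\mathbf W=I_{p-1}. \tag{1}
$$

Given $Y=y$, the scalar $Z$ has distribution $F_y$ with variance $\sigma_y^2$, scaled so that $\sum_y\pi_y\sigma_y^2=1$. We assume $\Delta=E(Z\mid Y=1)-E(Z\mid Y=-1)>0$. Then $\Sigma=TT'$ is the pooled within-class covariance and $\Delta$ is the Mahalanobis distance between the classes. Put $m=\sqrt{\pi_+\pi_-}\,\Delta$.

We speak of the *normal case* when $F_+$ and $F_-$ are both normal with variance one. With Gaussian $\mathbf W$ this is the usual LDA setting. Flipping labels with a probability that depends on $(Z,Y)$ preserves the form (1). Logistic and probit regression with normal predictors also satisfy (1), as do normal mixtures with a common covariance and collinear means.

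### 2.2 Classification Methods

For $v\in\mathbb R^n$, let $\bar v_\pm$ be its class means and $v^c$ the vector centered within classes. Let $\tilde y$ be the label vector standardized to sample mean zero and sample variance one. Define

$$
M_n(v)=\langle\tilde y,v\rangle=\frac{\sqrt{n_+n_-}}{n}(\bar v_+-\bar v_-),\qquad S_n(v)=\|v^c\|.
$$

If $X$ is the data matrix, the LDA direction $\hat\beta_{\rm LDA}$ minimizes $S_n(X\beta)$ subject to $M_n(X\beta)=1$.

Let $v_{y,(1)}\le\dots\le v_{y,(n_y)}$ be the entries of $v$ in class $y$. The normal scores dispersion is

$$
D_n(v)=\frac1n\sum_{y=\pm1}\sum_{j=1}^{n_y}\Phi^{-1}\Big(\frac{j}{n_y+1}\Big)v_{y,(j)}=\max_{\xi\in\mathcal K_n}\langle\xi,v\rangle ,
$$

where $\mathcal K_n$ is the convex hull of all arrangements of the scores within classes. The *normal scores (NS) direction* $\hat\beta_{\rm NS}$ is any solution of

$$
\text{minimize } D_n(X\beta)\quad\text{subject to}\quad M_n(X\beta)=1. \tag{2}
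$$

By duality for the assignment problem, (2) is a linear program with $O(n+p)$ variables and $O(n^2)$ constraints. Like LDA, it is affine equivariant.

For regularization, let $S$ be the pooled sample covariance with divisor $n$. We compare

$$
\hat\beta_{\rm LDA}(\lambda)=(S+\lambda I)^{-1}(\bar{\mathbf x}_+-\bar{\mathbf x}_-)
\quad\text{with}\quad
\hat\beta_{\rm NS}(k)=\arg\min_\beta\Big\{D_n(X\beta)-kM_n(X\beta)+\tfrac12|\beta|^2\Big\}. \tag{3}
$$

Here $k>0$ is the tuning parameter. Changing the weight $1/2$ only rescales $\hat\beta_{\rm NS}(k)$, by positive homogeneity.

The population version of $D_n$ is $D(V)=\sum_y\pi_y\int_0^1q_y\Phi^{-1}$, where $q_y$ is the quantile function of $V$ given $Y=y$.

### 2.3 Error Rates and Relative Efficiency

Write $T'\beta=(b,\theta')'$, so that $\beta'\mathbf X$ equals $bZ+\theta'\mathbf W$ plus a constant. We measure the inaccuracy of a direction by

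$$
\tau(\beta)=|\theta|/b,
$$

with $\tau(\beta)=\infty$ if $b\le0$. Let $e(c)=\pi_+F_+(c)+\pi_-(1-F_-(c))$ be the error of cutting $Z$ at $c$. The error rate $R(\beta)$ of a direction is its error at the best cut-off. For $b>0$,

$$
R(\beta)=\inf_cE\,e(c-\theta'\mathbf W/b).
$$

Estimated cut-offs are discussed after Theorems 2 and 4.

In fixed dimension we use two conditions.

**C1.** Each $F_y$ has an absolutely continuous density $f_y$ with finite Fisher information.

**C2.** The function $e$ has a unique minimizer $c^*$, with $e(c^*)<\min(\pi_+,\pi_-)$ and $e''(c^*)>0$.

The value $e(c^*)$ is the Bayes error whenever $P(Y=1\mid Z)$ crosses one half only once. Since $e$ is bounded, C2 and dominated convergence give

$$
E\,e(c^*+\delta-\theta'\mathbf W)-e(c^*)=\tfrac12e''(c^*)(\delta^2+|\theta|^2)(1+o(1))\quad\text{as }(\delta,\theta)\to0. \tag{4}
$$

Under C1 and C2 the best cut-off tends to $c^*$ as $\tau(\beta)\to0$, so $R(\beta)-e(c^*)\sim\frac12e''(c^*)\tau(\beta)^2$. We define the ARE of a method to LDA as the mean of the limiting distribution of $n\{R(\hat\beta)-e(c^*)\}$ for LDA, divided by the same quantity for that method.

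If $\mathbf W$ is Gaussian, then without C1 or C2 we have $R(\beta)=\bar R(\tau(\beta))$, where

$$
\bar R(\tau)=\inf_cE\,e(c-\tau G),\qquad G\sim N(0,1).
$$

The function $\bar R$ is continuous on $(0,\infty)$. It is nondecreasing, because increasing $\tau$ averages the previous error curve over a normally distributed shift of the cut-off. This averaging also shows that $\bar R(\tau_1)<\bar R(\tau_2)$ whenever $\tau_1<\tau_2$ and $\bar R(\tau_2)<\min(\pi_+,\pi_-)$. Indeed, the infimum at $\tau_2$ is then attained, and the curve being averaged is not constant. The last condition always holds for equal proportions, since $\int(F_--F_+)=\Delta>0$ and smoothing preserves this integral.

## 3 Asymptotic Distribution of Discriminant Coefficients

Under C1, define

$$
A_y=-\int_0^1\Phi^{-1}(u)\frac{f_y'}{f_y}(F_y^{-1}(u))\,du,\qquad B_y=\int_0^1\Phi^{-1}(u)F_y^{-1}(u)\,du,
$$

and put $A=\sum_y\pi_yA_y$ and $B=\sum_y\pi_yB_y=D(Z)$.

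We use the following result of Jurečková (1971) and Jaeckel (1972), in the form given by Hettmansperger and McKean (2011, Section 3.5). Let $z_1,\dots,z_N$ be a sample from $F_y$ satisfying C1, and let $\xi_i=\Phi^{-1}(\operatorname{rank}(z_i)/(N+1))$. Let $w_i$ be fixed vectors whose empirical covariance tends to $I$ and which satisfy $\max_i|w_i|=o(\sqrt N)$. Replace $z_i$ by $z_i+w_i'u/\sqrt N$. Then, uniformly for bounded $u$, the sum $\sum_j\Phi^{-1}(j/(N+1))z_{(j)}$ increases by

$$
N^{-1/2}\sum_i\xi_iw_i'u+\tfrac12A_y|u|^2+o_P(1). \tag{5}
$$

**Theorem 1.** *Assume (1) and C1, with $p$ fixed. For both methods $P(\hat b>0)\to1$ and $\sqrt n\,\hat\theta/\hat b\to N_{p-1}(0,vI)$ in distribution, where*

$$
v_{\rm LDA}=1+\frac1{m^2},\qquad v_{\rm NS}=\frac1{A^2}\Big(1+\frac{B^2}{m^2}\Big).
$$

*Proof.* By equivariance take $X\beta=bz+W\theta$, where $z$ and $W$ collect the sample values of $Z$ and $\mathbf W$. Since $M_n(z)\to m>0$, we may rescale the constraint to $M_n(X\beta)=M_n(z)$. With $\theta=u/\sqrt n$, it becomes

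$$
b=1-\frac{M_n(Wu)}{\sqrt n\,M_n(z)}=1+O_P(n^{-1}).
$$

The function $H_n(u)=n\{D_n(bz+W\theta)-D_n(z)\}$ is convex. By homogeneity,

$$
H_n(u)=n(b-1)D_n(z)+nb\{D_n(z+W\theta/b)-D_n(z)\}.
$$

Here $D_n(z)\to B$. Conditionally on $W$ and the labels, the hypotheses of (5) hold in each class almost surely. With $\xi_i$ now the within-class scores,

$$
H_n(u)=n^{-1/2}\sum_i\Big(\xi_i-\frac Bm\tilde y_i\Big)\mathbf W_i'u+\tfrac12A|u|^2+o_P(1).
$$

The coefficients in the sum are independent of $W$ and uniformly $o_P(\sqrt n)$. Their mean square tends to $1+B^2/m^2$, because $\langle\xi,\tilde y\rangle=0$. Also $A>0$, by (6) below. The Lindeberg theorem and the convexity lemma of Hjort and Pollard (1993) give the result for the NS direction.

For LDA, direct expansion gives

$$
n\{S_n(z+Wu/\sqrt n)-S_n(z)\}=n^{-1/2}\sum_iz_i^c\mathbf W_i'u+\tfrac12|u|^2+o_P(1).
$$

The same argument then applies with $A=B=1$. ∎

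## 4 Comparisons under Fixed Dimension

### 4.1 Comparison with LDA

**Theorem 2.** *Assume (1), C1 and C2, with $p$ fixed. For all class proportions,*

$$
\mathrm{ARE}_{\rm NS}=A^2\,\frac{1+m^2}{B^2+m^2}\ \ge\ \frac1{B^2}\ \ge\ 1,
$$

*and $\mathrm{ARE}_{\rm NS}=1$ if and only if the normal case holds.*

*Proof.* The formula follows from (4) and Theorem 1. Integration by parts over $\{0<F_y<1\}$ gives

$$
A_y=\int\frac{f_y^2}{\phi(\Phi^{-1}(F_y))},\qquad B_y=\int\phi(\Phi^{-1}(F_y)). \tag{6}
$$

For the first identity, the boundary terms vanish because finite Fisher information implies $f_y=O(\sqrt{F_y(1-F_y)})$.

By the Cauchy–Schwarz inequality, $A_yB_y\ge(\int f_y)^2=1$. Jensen's inequality then gives $A\ge\sum_y\pi_y/B_y\ge1/B$. Next, $B_y\le\sigma_y$, with equality only for normal $F_y$. Also $\sum_y\pi_y\sigma_y\le1$, with equality only if $\sigma_+=\sigma_-$. Hence $B<1$ outside the normal case. In the normal case $A=B=1$. ∎

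The constant $B$ is the correlation in a within-class normal probability plot of $Z$. Thus any curvature in that plot yields a guaranteed gain.

The comparison does not hinge on knowing the best cut-off. Suppose that each method applies the usual LDA cut-off formula to its projected data $z+W\hat\theta/\hat b$. The class means and pooled variance of these data differ from those of $z$ by $O_P(1/n)$. If that cut-off is $\sqrt n$-consistent for $c^*$, then (4) adds the same term to both excess errors. The NS rule is therefore still fully efficient in the normal case, and its tilt still contributes strictly less error otherwise.

### 4.2 Comparison with Margin-Based Methods

No regular convex loss shares this property. Consider the normal setting with equal proportions, where the margin $U=YZ$ is $N(m,1)$ after centering. Let $\rho$ be a convex loss satisfying the regularity conditions of Lee and Wang (2015, Theorem 1), with population discriminant function $cZ$ for some $c>0$. Put $\psi=\rho'(cU)$.

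Stationarity gives $E\psi U=0$. The sandwich formula for $\hat\theta/\hat b$ gives

$$
v_\rho=\frac{E\psi^2}{\{E\psi(U-m)\}^2}=\frac{E\psi^2}{m^2(E\psi)^2}.
$$

Since $E\psi=E\psi\{1-mU/(1+m^2)\}$, the Cauchy–Schwarz inequality yields $v_\rho\ge v_{\rm LDA}$. Equality requires $\rho'$ to be affine. This is the fixed-dimension form of the optimality of squared error loss in Mai and Liao (2019).

A loss that matches LDA at even one such normal population is therefore quadratic, and it then returns the LDA direction for every sample. The NS rule escapes this argument because its weights adapt to the distribution through the ranks.

## 5 Comparisons under Growing Input Dimensions

In this section $p/n\to\gamma>0$ and $\mathbf W\sim N_{p-1}(0,I)$. The proportions $\pi_\pm$ and the distributions $F_\pm$ are fixed. Conditions C1 and C2 are not assumed, so $F_\pm$ may be discrete or have no moments beyond the second.

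### 5.1 Unpenalized Methods

**Theorem 3.** *Assume (1) with Gaussian $\mathbf W$, and let $p/n\to\gamma\in(0,1)$. Then, in probability,*

$$
\tau(\hat\beta_{\rm LDA})\to\tau_L=\Big\{\frac{\gamma}{1-\gamma}\Big(1+\frac1{m^2}\Big)\Big\}^{1/2}.
$$

*In the normal case $\tau(\hat\beta_{\rm NS})$ has the same limit. In every other case there is $\delta>0$ such that $P\{\tau(\hat\beta_{\rm NS})\le\tau_L-\delta\}\to1$. Consequently,*

$$
R(\hat\beta_{\rm NS})\le R(\hat\beta_{\rm LDA})+o_P(1).
$$

*Outside the normal case the improvement is bounded away from zero in probability, provided that $\bar R(\tau_L)<\min(\pi_+,\pi_-)$.*

The formula for $\tau_L$ is classical for normal classes; see Raudys and Young (2004). The final proviso says only that LDA does better than a constant rule.

### 5.2 Penalized Methods

For the ridge rules we assume the following.

**C3.** The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. With $P=(T'T)^{-1}$ and $\Lambda_t=(I+tP)^{-1}$, the following limits exist for each $t>0$:

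$$
s_j(t)=\lim\,(\Lambda_t^j)_{11},\qquad d_j(t)=\lim\,n^{-1}\operatorname{tr}\Lambda_t^j,\qquad j=1,2.
$$

Given the eigenvalue bounds, these limits always exist along a subsequence. The alignment of the mean difference with $\Sigma$ is unrestricted.

**Theorem 4.** *Assume (1) with Gaussian $\mathbf W$, C3, and $p/n\to\gamma\in(0,\infty)$. For every $\lambda>0$ there is $k>0$ such that $\tau(\hat\beta_{\rm NS}(k))$ and $\tau(\hat\beta_{\rm LDA}(\lambda))$ converge in probability to finite positive constants satisfying*

$$
\tau_{\rm NS}(k)\le\tau_{\rm LDA}(\lambda),
$$

*with equality if and only if the normal case holds. The limiting error rates are ordered in the same way. They are strictly ordered outside the normal case if $\bar R(\tau_{\rm LDA}(\lambda))<\min(\pi_+,\pi_-)$.*

The value of $k$ depends on the population, but it can be chosen from the data. The proof applies to any deterministic sequence $k_n\to k$. Hold out $\lceil\sqrt n\,\rceil$ observations, and use them to choose both the cut-off and a value $k\in\{j/n:1\le j\le n^2\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the held-out errors are uniformly consistent. The resulting rule is asymptotically at least as accurate as ridge LDA for every fixed $\lambda>0$. The cut-off in Theorem 3 can be estimated in the same way.

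### 5.3 An Inequality for Projected Scores

In growing dimension the normal scores are effectively replaced by a projection, which we now describe.

Let $G\sim N(0,1)$ be independent of $(Z,Y)$. Let $\mathcal K$ consist of the square integrable functions of $(Z,Y,G)$ whose conditional law given $Y$ is smaller than $N(0,1)$ in convex order. This is a closed convex subset of the unit ball of $L^2$, and we write $\Pi$ for the projection onto it.

We use two standard facts. First, a law with quantile function $\chi$ is smaller than $N(0,1)$ in convex order exactly when $\int_0^u(\chi-\Phi^{-1})\ge0$ for all $u$, with equality at $u=1$. Second, $E\xi V\le D(V)$ for all $\xi\in\mathcal K$ and $V\in L^2$.

For $\alpha,\tau,r>0$, put

$$
V=\alpha Z+\tau G,\qquad \xi=\Pi(V/r),\qquad a=E(\xi G)/\tau. \tag{7}
$$

**Lemma 1.** *We have $a>0$ and*

$$
E\xi^2\le a^2(\alpha^2+\tau^2),\qquad 0\le E\xi Z\le a\alpha. \tag{8}
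$$

*In the normal case both upper bounds are attained. Conversely, if $ra<1$ and the first bound is attained, then the normal case holds.*

*Proof.* Fix a class $y$, and let $q$ be the quantile function of $V$ in that class. It is smooth on $(0,1)$ with $q'>0$. Let $Q(u)=\int_0^u(q-r\Phi^{-1})$, let $\bar Q$ be its greatest convex minorant on $[0,1]$, and let $\bar q=\bar Q'$. Thus $\bar q$ is the isotonic regression of $q-r\Phi^{-1}$.

Put $O=\{Q>\bar Q\}$. On each component of $O$, the function $\bar q$ is the average of $Q'$ over that component. Off $O$ it equals $Q'$. Hence $\bar q$ is nondecreasing, square integrable and locally Lipschitz.

Let $\chi=(q-\bar q)/r$. On $O$ we have $\chi'=q'/r$. Off $O$ we have $\chi=\Phi^{-1}$, and so $\chi'=1/\phi(\Phi^{-1})$ almost everywhere there. Thus $\chi$ is increasing, and

$$
\int_0^u(\chi-\Phi^{-1})=\{Q(u)-\bar Q(u)\}/r .
$$

The right side is nonnegative and vanishes at $u=1$. Define $\psi_y$ by $\psi_y\circ q=\chi$. Then $\psi_Y(V)\in\mathcal K$, and $0<\psi_y'\le1/r$ almost everywhere.

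The remainder $\tilde V=V-r\psi_Y(V)$ has conditional quantile function $\bar q$. On each component of $O$, $\bar q$ is constant and $\chi-\Phi^{-1}$ integrates to zero. Hence $\int\bar q(\chi-\Phi^{-1})=0$, and

$$
E\psi_Y(V)\tilde V=D(\tilde V)\ge E\xi^*\tilde V\quad\text{for all }\xi^*\in\mathcal K.
$$

This variational inequality identifies $\xi=\psi_Y(V)$. Stein's identity now gives $a=E\psi_Y'(V)>0$.

Since $\bar q'=0$ on $O$, integration by parts gives

$$
\int_0^1\bar q\,\Phi^{-1}=\int_0^1\bar q'\,\phi(\Phi^{-1})=\int_0^1\frac{\bar q'}{\chi'}=\int_0^1\frac{q'}{\chi'}-r.
$$

Averaging over the classes and applying Jensen's inequality,

$$
r+D(\tilde V)=E\{1/\psi_Y'(V)\}\ge1/a.
$$

As $E\xi^2\le1$ and $D(\tilde V)\ge0$, it follows that

$$
E\xi V=rE\xi^2+D(\tilde V)\ge\{r+D(\tilde V)\}E\xi^2\ge E\xi^2/a.
$$

On the other hand, $E(\xi\mid Y)=0$ implies $E\xi V\le\{(\alpha^2+\tau^2)E\xi^2\}^{1/2}$. Together these give the first bound in (8), and then $E\xi V\le a(\alpha^2+\tau^2)$. Since $E\xi V=\alpha E\xi Z+\tau^2a$, the second upper bound follows. Finally, $E\xi Z\ge0$ because $\xi$ is nondecreasing in $Z$ given $(Y,G)$.

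In the normal case the construction gives $\xi=a\{V-E(V\mid Y)\}$, and both bounds are attained. Conversely, equality in the first bound forces this linear form. If also $ra<1$, then $O$ is empty in both classes, so $\xi$ is standard normal given $Y$. Then $V$ is normal in each class with a common variance. Dividing characteristic functions shows the same for $Z$. ∎

The finite-sample relation between such projections and isotonic regression is well known; see Blondel et al. (2020). Limits of related sorted operators appear in Hu and Lu (2022).

## 6 Comparisons under Mislabeling

Consider the mislabeling scenario of Lee and Wang (2015). The true classes are normal with equal proportions, a common covariance and Mahalanobis distance $\Delta_0$. Here each label is flipped independently with probability $\epsilon\in(0,1/2)$.

Put $\sigma^2=1+\epsilon(1-\epsilon)\Delta_0^2$. Then (1) holds with $Z=Z_0+G_0/\sigma$, where $Z_0=\pm\Delta_0/(2\sigma)$ according to the true class and $G_0$ is an independent standard normal variable. We have $m=(1-2\epsilon)\Delta_0/(2\sigma)$ and

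$$
\bar R(\tau)=\epsilon+(1-2\epsilon)\,\Phi\Big(-\frac{\Delta_0}{2\sqrt{1+\sigma^2\tau^2}}\Big). \tag{9}
$$

Theorems 2 and 3 already give a strict improvement for every $\epsilon$ and $\Delta_0$. The improvement grows without bound with the separation.

**Theorem 5.** *In this mislabeling scenario the following hold.*

*(a) For fixed $p$, $\mathrm{ARE}_{\rm NS}\ge\{1+\epsilon(1-\epsilon)\Delta_0^2\}/8$.*

*(b) Let $p/n\to\gamma\in(0,1)$. There is $\epsilon_0(\gamma)>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, some constant $C$ satisfies $\tau(\hat\beta_{\rm NS})\le C/\sigma+o_P(1)$ for all large $\Delta_0$.*

In case (b), let $n\to\infty$ and then $\Delta_0\to\infty$. By (9), the excess error of the NS rule tends to zero. That of LDA stays bounded away from zero, since $\tau_L^2>\gamma/(1-\gamma)$.

## 7 Conclusion

Within the independent noise setting, and under the conditions stated above, fitting the normal model brings no asymptotic advantage over the linear program (2). The two methods tie when the model is right. The linear program finds a more accurate direction whenever the informative coordinate departs from the model. With Gaussian noise this remains true in proportional dimension, and under ridge regularization when $p$ exceeds $n$. In particular, resistance to random label noise need not cost any efficiency at the normal model.

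The independence in (1) is a real restriction. We make no claim for non-normal elliptical classes, for covariances that differ outside the informative coordinate, or for several non-normal informative coordinates. Nor do we claim that the NS rule beats the SVM or logistic regression at every non-normal population. It remains open whether Gaussian noise can be dispensed with in Theorems 3 and 4, and whether Theorem 4 has an analogue for sparse penalties.

## Appendix

We work in the coordinates $\beta=(b,\theta)$. Then $X\beta=bz+W\theta$ up to a constant, and the ridge penalty is $|\beta|_P^2=\beta'P\beta$.

### Gaussian Comparison

For $k>0$, let $\mathcal U=\mathcal K_n-k\tilde y$. Let $g\sim N_n(0,I)$ and $h\sim N_{p-1}(0,I/n)$ be independent of each other and of the data. Note that $|h|\to\sqrt\gamma$ in probability. Define

$$
C_n(\beta)=D_n(X\beta)-kM_n(X\beta)=\max_{u\in\mathcal U}\langle u,bz+W\theta\rangle,
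$$

$$
C_n^*(\beta)=\max_{u\in\mathcal U}\big\{\langle u,bz+|\theta|g\rangle-\|u\|\,h'\theta\big\}.
$$

We apply the convex Gaussian min-max theorem (Gordon 1985; Thrampoulidis et al. 2015) conditionally on $z$ and the labels. It states that for a compact set $\mathcal S$, a continuous function $\Gamma$ and a constant $c$,

$$
P\{\min_{\mathcal S}(C_n+\Gamma)<c\}\le2P\{\min_{\mathcal S}(C_n^*+\Gamma)\le c\}. \tag{10}
$$

If $\mathcal S$ and $\Gamma$ are convex, then also

$$
P\{\min_{\mathcal S}(C_n+\Gamma)>c\}\le2P\{\min_{\mathcal S}(C_n^*+\Gamma)\ge c\}. \tag{11}
$$

Both statements hold for any compact convex $\mathcal U$, and with a continuous concave function of $u$ added inside the maxima. The coordinate $b$ does not multiply the Gaussian matrix. It is accommodated by appending a small multiple of $b$ to $\theta$ and letting that multiple tend to zero.

**Lemma 2.** *Fix $\alpha,\tau,r,k>0$ and use the notation (7). Put $\nu=(E\xi^2+k^2)^{1/2}$ and*

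$$
L_n(\beta)=b(E\xi Z-km)+\tau a|\theta|-\nu\,h'\theta.
$$

*Then $C_n^*(\beta)\ge L_n(\beta)-o_P(1)|\beta|$ uniformly in $\beta$. If $(b_n,|\theta_n|,h'\theta_n)\to(\alpha,\tau,r\nu)$ in probability, then $C_n^*(\beta_n)=L_n(\beta_n)+o_P(1)$.*

*Proof.* Let $v=\alpha z+\tau g$, and let $\xi_n$ be the projection of $v/r$ onto $\mathcal K_n$. In each class, the sorted $\xi_n$ is given by the isotonic formula in the proof of Lemma 1, with $q$ and $\Phi^{-1}$ replaced by the step functions of the sorted data and the scores. These step functions converge in $L^2(0,1)$ almost surely, and isotonic regression is a contraction. Therefore

$$
\max_{\xi^*\in\mathcal K_n}\big\{\langle\xi^*,\alpha z+\tau g\rangle-\tfrac r2\|\xi^*\|^2\big\}\ \longrightarrow\ \max_{\xi^*\in\mathcal K}\big\{E\xi^*V-\tfrac rb_0E\xi^{*2}\big\},\qquad b_0=2,
$$

for all $(\alpha,\tau,r)\in(0,\infty)^3$. Both sides are convex and differentiable in $(\alpha,\tau,r)$, so their gradients converge. That is,

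$$
\langle\xi_n,z\rangle\to E\xi Z,\qquad\langle\xi_n,g\rangle\to\tau a,\qquad\|\xi_n\|^2\to E\xi^2.
$$

Put $u_n=\xi_n-k\tilde y$. Since $\tilde y$ is orthogonal to $\mathcal K_n$, we have $\|u_n\|\to\nu$, and $u_n$ is the projection of $v/r$ onto $\mathcal U$. Substituting $u=u_n$ in $C_n^*$ gives the lower bound.

For the second claim, $C_n^*(\beta_n)$ is within $o_P(1)$ of

$$
\max_{u\in\mathcal U}\{\langle u,v\rangle-r\|u_n\|\|u\|\}\le\max_{u\in\mathcal U}\langle u,v-ru_n\rangle=\langle u_n,v\rangle-r\|u_n\|^2.
$$

The right side is $L_n(\beta_n)+o_P(1)$. ∎

### Proof of Theorem 3

*The LDA limit.* The LDA direction is proportional to the slopes in the regression of $\tilde y$ on $(1,z,W)$. The regression on $(1,z)$ alone has slope tending to $m/(1+m^2)$, and its residual $\varepsilon$ satisfies $\|\varepsilon\|^2\to1/(1+m^2)$.

Let $\tilde W$ be $W$ projected off $1$ and $z$. Then $\hat\theta=(\tilde W'\tilde W)^{-1}\tilde W'\varepsilon$. The matrix $(\tilde W'\tilde W)^{-1}$ is inverse Wishart, with trace tending to $\gamma/(1-\gamma)$ and norm $O_P(1/n)$. Rotational invariance gives

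$$
|\hat\theta|^2\to\frac{\gamma}{(1-\gamma)(1+m^2)}.
$$

Given $z$ and the labels, the regression coefficients of $W$ on $z$ are independent of $\tilde W$ and have covariance $O(1/n)I$. Thus $\hat b\to m/(1+m^2)$, and $\tau(\hat\beta_{\rm LDA})\to\tau_L$.

*Choice of parameters.* Fix $\tau>0$ and take $\alpha=1$. For $k\ge0$, let

$$
\ell(k)=\max_{\xi\in\mathcal K}\big\{E\xi V-\sqrt\gamma\,\tau(E\xi^2+k^2)^{1/2}\big\}-km.
$$

The maximum is attained by weak compactness, and $\ell$ is continuous. Taking $\xi=G$ for the lower bound,

$$
\tau(1-\sqrt\gamma)-k(m+\tau)\le\ell(k)\le(1+\tau^2)^{1/2}-km.
$$

So $\ell$ has a root $k>0$. At this root, the first-order condition shows that the maximizer is $\xi=\Pi(V/r)$, where

$$
r\nu=\sqrt\gamma\,\tau,\qquad km=E\xi V-\sqrt\gamma\,\tau\nu. \tag{12}
$$

The bounds on $\ell$ keep $(r,k)$ in a compact subset of $(0,\infty)^2$ when $\tau$ ranges over a compact subset of $(0,\infty)$.

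Define $\eta=\tau a-\sqrt\gamma\,\nu$. By (12),

$$
km=E\xi Z+\tau\eta. \tag{13}
$$

*Transfer to the estimator.* By (13), $L_n(\beta)\ge\eta(|\theta|-\tau b)-o_P(1)|\beta|$. Lemma 2 and (10) therefore give

$$
C_n(\beta)\ge\eta(|\theta|-\tau b)-o_P(1)\quad\text{uniformly on }|\beta|=1. \tag{14}
$$

At $\beta_n=(1,\tau h/|h|)$, Lemma 2 gives $C_n^*(\beta_n)\to0$. Replacing $k$ by $k+\delta$ lowers $C_n^*(\beta_n)$ by at least $\delta m-o_P(1)$. Apply (11) on $\{b=1,\ |\theta|\le\tau\}$. With probability tending to one, some $\beta$ satisfies

$$
0\le D_n(X\beta)<(k+\delta)M_n(X\beta).
$$

Hence the optimal value of (2) is at most $k+o_P(1)$.

Normalize $\hat\beta_{\rm NS}$ to unit length. Since $M_n(X\beta)=O_P(1)$ uniformly on the unit sphere, $C_n(\hat\beta_{\rm NS})\le o_P(1)$. By (14),

$$
\eta(|\hat\theta|-\tau\hat b)\le o_P(1). \tag{15}
$$

If $\eta>0$, then $\hat b$ is positive and bounded away from zero in probability, and $\tau(\hat\beta_{\rm NS})\le\tau+o_P(1)$.

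*The sign of $\eta$.* Suppose $\eta\le0$. Then (13) and Lemma 1 give $0<k\le a/m$, and so

$$
\tau^2a^2\le\gamma\nu^2\le\gamma a^2(1+\tau^2+m^{-2}). \tag{16}
$$

This says that $\tau\le\tau_L$. Thus $\eta>0$ for every $\tau>\tau_L$, and $\tau(\hat\beta_{\rm NS})\le\tau_L+o_P(1)$.

Suppose next that $\eta\le0$ along a sequence $\tau\uparrow\tau_L$. By compactness and the continuity of $\Pi$, equations (12) have a solution at $\tau_L$ with $\eta\le0$. Both inequalities in (16) are then equalities. It follows that $E\xi^2=a^2(1+\tau_L^2)$ and, by (12), that $ra=\gamma<1$. Lemma 1 forces the normal case. In every other case, some $\tau<\tau_L$ has $\eta>0$, which proves the strict improvement.

In the normal case the upper bounds in (8) are equalities. If $\eta\ge0$, both inequalities in (16) reverse, giving $\tau\ge\tau_L$. So $\eta<0$ for every $\tau<\tau_L$, and (15) yields $\tau(\hat\beta_{\rm NS})\ge\tau-o_P(1)$.

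The statements about error rates follow from Section 2.3. ∎

### Proof of Theorem 4

By continuity, choose $t>0$ with $t\{1-d_1(t)\}=\lambda$, and drop the argument $t$. Then $0<d_2\le d_1<1$, $0<s_1<1$ and $s_2\ge s_1^2$. Put

$$
\alpha=ms_1,\qquad\tau_\omega^2=m^2(s_2-s_1^2)+d_2\omega^2,\qquad\omega_L^2=\frac{1+m^2s_2}{1-d_2}.
$$

Thus $\omega_L$ is the unique positive solution of $\omega^2=1+\alpha^2+\tau_\omega^2$.

*A fixed point.* For $\omega\in[1-s_1,\omega_L]$ and $r>0$, use (7) with $\tau=\tau_\omega$, and set

$$
k=a-(a\alpha-E\xi Z)/m.
$$

Lemma 1 gives $1-s_1\le k/a\le1$. We claim that some $(\omega,r)$ solves

$$
\nu=a\omega,\qquad ra=d_1. \tag{17}
$$

All quantities are continuous in $(\omega,r)$. We check their signs on the sides of a rectangle.

- At $\omega=1-s_1$, we have $\nu\ge k\ge a\omega$.
- At $\omega=\omega_L$, Lemma 1 gives $\nu^2\le a^2(\alpha^2+\tau_\omega^2+1)=a^2\omega^2$.
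- For small $r$, uniformly in $\omega$, we have $ra\le r/\tau_\omega<d_1$.
- For large $r$, uniformly in $\omega$, we have $ra>d_1$.

To see the last point, note that $r\xi$ is the projection of $V$ onto $r\mathcal K$. These sets increase with $r$, and their union contains every bounded variable centered within classes. Hence $r\xi\to V-E(V\mid Y)$ in $L^2$. The convergence is uniform in $\omega$ because projections are contractions. So $ra\to1$ uniformly.

The Poincaré–Miranda theorem now gives a solution of (17). If $\omega=\omega_L$, then the first bound in (8) is attained and $ra<1$, so the normal case holds. Conversely, in the normal case $\nu^2=a^2(1+\alpha^2+\tau_\omega^2)$, so $\omega=\omega_L$.

*The NS limit.* Let $\zeta=(m,\omega h')'$ and $\beta^\circ=\Lambda_t\zeta$, so that $\zeta=\beta^\circ+tP\beta^\circ$. By C3 and concentration of Gaussian quadratic forms,

$$
(b^\circ,|\theta^\circ|,h'\theta^\circ)\to(\alpha,\tau_\omega,\omega d_1)=(\alpha,\tau_\omega,r\nu).
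$$

Similarly, $t|\beta^\circ|_P^2=\zeta'\beta^\circ-|\beta^\circ|^2$ converges to a constant. By the choice of $k$ and (17),

$$
L_n(\beta)=a(\alpha b+\tau_\omega|\theta|-\zeta'\beta)\ge a(\beta^\circ-\zeta)'\beta-o_P(1)|\beta|.
$$

Lemma 2 then yields

$$
C_n^*(\beta)+\frac{at}2|\beta|_P^2\ \ge\ \frac{at}2\big(|\beta-\beta^\circ|_P^2-|\beta^\circ|_P^2\big)-o_P(1)|\beta|, \tag{18}
$$

with equality up to $o_P(1)$ at $\beta^\circ$.

Take the ball about zero of radius $\alpha+\tau_\omega+2$, and fix $0<\delta<1$. Apply (11) on the ball. Apply (10) on its subset where $|b-\alpha|+\big||\theta|-\tau_\omega\big|\ge\delta$. The eigenvalues of $P$ are bounded below, so (18) separates the two minima by a positive constant.

With probability tending to one, the minimizer of $C_n+\frac{at}2|\cdot|_P^2$ on the ball therefore lies outside that subset. It is then interior, and by convexity it is the global minimizer. This minimizer is a positive multiple of $\hat\beta_{\rm NS}(k)$, so

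$$
\tau(\hat\beta_{\rm NS}(k))\to\tau_\omega/\alpha.
$$

Replacing $k$ by $k_n\to k$ changes the criterion by only $o_P(1)|\beta|$, and leaves this limit unchanged.

*The LDA limit.* Now take $\omega=\omega_L$, $a=k=1-d_1$ and $r=d_1/a$, so that $\lambda=at$. Up to a positive factor, $\hat\beta_{\rm LDA}(\lambda)$ minimizes

$$
\max_\xi\big\{\langle\xi-k\tilde y,X\beta\rangle-\tfrac12\|\xi\|^2\big\}+\frac{at}2|\beta|_P^2,
$$

where $\xi$ ranges over vectors centered within classes. For $\beta$ in a fixed ball, restricting $\|\xi\|$ by a large constant changes nothing with probability tending to one.

Repeat the proof of Lemma 2 with $\xi_n=av^c$. Then

$$
\langle u_n,z\rangle\to a(\alpha-m),\qquad\langle u_n,g\rangle\to a\tau_\omega,\qquad\|u_n\|\to a\omega.
$$

Moreover, $u_n$ maximizes $\langle u,v-ru_n\rangle-\frac12\|\xi\|^2$, since $v^c-r\xi_n=\xi_n$. Thus (18), with equality at $\beta^\circ$, holds after subtracting the constant $\frac12a^2(\alpha^2+\tau_\omega^2)$ from its right side. The same argument gives $\tau(\hat\beta_{\rm LDA}(\lambda))\to\tau_{\omega_L}/\alpha$.

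Since $\tau_\omega$ is strictly increasing in $\omega$, the theorem follows. ∎

### Proof of Theorem 5

(a) Conditions C1 and C2 hold. By (6),

$$
A_y\ge\sqrt{2\pi}\int f_y^2\ge\frac{\sigma\{\epsilon^2+(1-\epsilon)^2\}}{\sqrt2}\ge\frac\sigma{\sqrt8}.
$$

Theorem 2 gives $\mathrm{ARE}_{\rm NS}\ge A^2\ge\sigma^2/8$.

(b) Within each observed class, rank by $Z_0$ and break ties by $G$. Explicitly, for $Y=1$ put

$$
U=\epsilon\Phi(G)\ \text{ if }Z_0<0,\qquad U=\epsilon+(1-\epsilon)\Phi(G)\ \text{ if }Z_0>0,
$$

and for $Y=-1$ exchange $\epsilon$ and $1-\epsilon$. Then $\xi=\Phi^{-1}(U)$ is standard normal given $Y$, and $E\xi Z=D(Z_0)$. By subadditivity of $D$,

$$
0\le B-E\xi Z\le1/\sigma.
$$

Take $k=B/m$ and $\eta=E\xi G-\{\gamma(1+k^2)\}^{1/2}$. As $\Delta_0\to\infty$,

$$
k\to\frac{2\phi(\Phi^{-1}(\epsilon))}{1-2\epsilon}.
$$

As $\epsilon\to0$, this limit tends to zero and $E\xi G\to1$. So for each sufficiently small $\epsilon$, $\eta$ exceeds a positive constant for all large $\Delta_0$.

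Let $\xi_n\in\mathcal K_n$ be the within-class normal scores of the sample values of $U$. It differs from the vector of sample values of $\xi$ by $o_P(1)$ in $\|\cdot\|$. Substituting $u=\xi_n-k\tilde y$ in $C_n^*$ and applying (10) gives

$$
C_n(\beta)\ge\eta|\theta|-|b|/\sigma-o_P(1)\quad\text{uniformly on }|\beta|=1.
$$

The optimal value of (2) is at most $D_n(z)/M_n(z)\to k$. Hence the unit vector along $\hat\beta_{\rm NS}$ satisfies

$$
\eta|\hat\theta|\le|\hat b|/\sigma+o_P(1).
$$

The constraint $M_n(X\hat\beta_{\rm NS})>0$ gives $m\hat b+\sqrt\gamma\,|\hat\theta|\ge-o_P(1)$. Since $m$ stays bounded away from zero, these two inequalities force $\hat b>0$ when $\Delta_0$ is large. Therefore $\tau(\hat\beta_{\rm NS})\le1/(\eta\sigma)+o_P(1)$. ∎

## References

Blondel, M., Teboul, O., Berthet, Q. and Djolonga, J. (2020). Fast differentiable sorting and ranking, *International Conference on Machine Learning*.

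Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics, *Annals of Mathematical Statistics* **29**: 972–994.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification, *Annals of Statistics* **46**: 247–279.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis, *Journal of the American Statistical Association* **70**: 892–898.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors, *Proceedings of the National Academy of Sciences* **110**: 14557–14562.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests, *Annals of Mathematical Statistics* **39**: 2128–2130.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications, *Israel Journal of Mathematics* **50**: 265–289.

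Gotoh, J., Takeda, A. and Yamamoto, R. (2014). Interaction between financial risk measures and machine learning methods, *Computational Management Science* **11**: 365–402.

Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks, *Annals of Statistics* **30**: 1103–1133.

Hettmansperger, T. P. and McKean, J. W. (2011). *Robust Nonparametric Statistical Methods*, 2nd edition, CRC Press.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes, *Technical report*, Yale University.

Hu, H. and Lu, Y. M. (2022). SLOPE for sparse linear regression: asymptotics and optimal regularization, *IEEE Transactions on Information Theory* **68**.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals, *Annals of Mathematical Statistics* **43**: 1449–1458.

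Jurečková, J. (1971). Nonparametric estimate of regression coefficients, *Annals of Mathematical Statistics* **42**: 1328–1338.

Lee, Y. and Wang, R. (2015). Does modeling lead to more accurate classification?: A study of relative efficiency in linear classification, *Journal of Multivariate Analysis* **133**: 232–250.

Mai, X. and Liao, Z. (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss, *arXiv* **1905.13742**.

Mai, X. and Liao, Z. (2025). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures, *International Conference on Learning Representations*.

Paindaveine, D. (2006). A Chernoff–Savage result for shape: on the non-admissibility of pseudo-Gaussian methods, *Journal of Multivariate Analysis* **97**: 2206–2220.

Pires, A. M. and Branco, J. A. (2010). Projection-pursuit approach to robust linear discriminant analysis, *Journal of Multivariate Analysis* **101**: 2464–2485.

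Randles, R. H., Broffitt, J. D., Ramberg, J. S. and Hogg, R. V. (1978). Generalized linear and quadratic discriminant functions using robust estimates, *Journal of the American Statistical Association* **73**: 564–568.

Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature, *Journal of Multivariate Analysis* **89**: 1–35.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error, *Conference on Learning Theory*.
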